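\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}

\title{A Sharp Lookahead Threshold for Multi-way Monte Carlo Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multi-way Monte Carlo method of Wu and Gleich solves $x=Hx+b$ with a random walk that cycles through several transition matrices, or ways. We ask how many ways are needed when the walk may use them in any order but sees only $R$ steps ahead in $H$. For $n\times n$ matrices with $\rho(|H|)\le r<1$ and norm at most $2^n$, the answer changes abruptly at $R_*=\log n/(2\log(1/r))$. At lookahead $cR_*$, finite variance takes $e^{\Theta(n)}$ ways if $c<1$ and $n^{1+o(1)}$ ways if $c>1$. The drop from exponential to polynomial occurs at the same place under any fixed norm bound above $1/r$. The walk that attains the threshold picks a target uniformly at random and heads for it. On stencil matrices it needs only a constant lookahead and a constant number of ways. In contrast, cycling through the ways can require a lookahead linear in $n$, even on a ring.
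\end{abstract}

\section{Introduction}

Random walks have been used to solve linear systems since the work of Ulam and von Neumann~\cite{forsythe}. Much of their appeal comes from locality. A walk reads the rows of the matrix that it visits, carries very little state, and can estimate one entry of the solution without forming the others. The price is that the estimator may have infinite variance even when the underlying series converges. This paper determines how far a walk must look ahead, and how much it must remember, to rule this out.

\subsection{The multi-way Monte Carlo method}

Suppose we want $\langle h,x\rangle$, where $x=Hx+b$ and $H\in\mathbb{R}^{n\times n}$. Write $A=|H|$ for the matrix of absolute values, $\one$ for the vector of ones, and $\|\cdot\|$ for the infinity norm. The standard method samples the terms of $\sum_\ell H^\ell b$ with a walk whose transition probabilities are $P_{ij}\propto A_{ij}$. Its variance is finite when $\|H\|<1$.

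Wu and Gleich~\cite{wu} let the walk cycle through $m$ transition matrices,
\begin{equation}\label{eq:wg}
P^{(s)}_{ij}\ \propto\ A_{ij}\,(A^{m-s}\one)_j,\qquad s=1,\dots,m.
\end{equation}
They prove that if $\rho(A)<1$, then some $m$ gives finite variance. That $m$ can be arbitrarily large, and they leave open how to make the method local.

The number $m$ plays two roles in~\eqref{eq:wg}. It is the number of ways, which measures the memory of the walk. It is also the distance to which the walk must inspect $H$ before taking a step. Once these roles are separated and the ways may be used in any order, there is a natural question: \emph{how many ways does a walk need if it can see only $R$ steps ahead?}

\subsection{Our Contributions}

Consider matrices with $\rho(A)\le r<1$ and $\|H\|\le K$. If $Kr<1$, the standard method is enough, so let $Kr>1$. Let $M(n,R)$ be the least number of ways with which lookahead $R$ gives finite variance on all such matrices, and put
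\[
R_*=\frac{\log n}{2\log(1/r)},\qquad \theta=\frac{\log(Kr)}{\log(K/r)}.
\]
Our main result, Theorem~\ref{thm:main}, says that for $R=\lfloor cR_*\rfloor$ and $K\le 2^n$,
\[
M(n,R)=e^{\Theta(n)}\quad\text{if }c<1,
\qquad\quad
n^{\theta-o(1)}\le M(n,R)\le O(n\log n)\quad\text{if }c>1.
\]
The change takes place within $O(\log\log n)$ steps of $R_*$. If $K$ tends to infinity, however slowly, the second range closes to $n^{1+o(1)}$.

The upper bound above the threshold comes from a new walk, whose convergence condition does not involve $\|H\|$. On a fixed stencil its lookahead and its number of ways do not depend on $n$ either. This gives a local method for such matrices under the sole assumption $\rho(A)\le r$.

We also show that the round-robin order cannot do this. Whenever it converges, so does a single transition matrix with the same lookahead. For $r>1/\sqrt2$ it needs lookahead $\Omega(n)$ on periodic tridiagonal matrices of bounded norm, however its transition matrices are chosen.

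\subsection{Related Work}

One line of work keeps a single walk and studies its transition probabilities. The spectral criterion for one transition matrix is analyzed in~\cite{ji,benzi} and is also assumed by the regenerative method of~\cite{ghosh}. Classical importance sampling~\cite{mikhailov} meets the criterion with a positive vector $v$ such that $Av<v$, but finding $v$ is a global computation. The closest result to ours is that of Wu and Gleich~\cite{wu}. We know of no earlier bounds on the number of ways as a function of the lookahead.

A second line uses many particles, as in branching estimators~\cite{medvedev} and fast randomized iteration~\cite{lim}. These methods lie outside our model. Lookahead is a familiar device in sequential Monte Carlo~\cite{lin}. Golowich et al.~\cite{golowich} prove a nearly logarithmic lower bound, in terms of the horizon, on the number of particles for methods without lookahead.

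We borrow several ideas. Adding an internal state to a walk is known as lifting~\cite{diaconis}. Paying a fixed factor to mix over all candidate models is the basic step of universal coding~\cite{shtarkov}. Hitting long paths with a random set appears in~\cite{ullman}. The graph in Theorem~\ref{thm:poly} uses Behrend's sphere~\cite{behrend} to force unique paths, in the manner of Hesse~\cite{hesse}. The spectral inequality behind Theorem~\ref{thm:rr} is known~\cite{drnovsek}.

\section{Local Multi-way Random Walks}

This section defines the model, gives a test for divergence, and applies it to the round-robin order.

As in~\cite{wu}, matrices have no zero rows. For a path $\gamma=(k_0,\dots,k_\ell)$, its \emph{weight} is $H(\gamma)=H_{k_0k_1}\cdots H_{k_{\ell-1}k_\ell}$, and $A(\gamma)=|H(\gamma)|$. A state $j$ is \emph{within $t$ steps} of $i$ if a path of nonzero weight and length at most $t$ leads from $i$ to $j$. We fix $0<r<1$ and $K_0>1/r$, allow $K=K(n)$ to be any number in $[K_0,2^n]$, and set
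\[
\cH_n=\{H\in\mathbb{R}^{n\times n}:\ \rho(A)\le r,\ \|H\|\le K\}.
\]
Logarithms are natural unless a base is shown. Implied constants may depend on $r$, $K_0$ and other fixed parameters.

\subsection{Ways and Lookahead}

An \emph{$m$-way walk} is a Markov chain $(k_\ell,s_\ell)$ on $\{1,\dots,n\}\times\{1,\dots,m\}$. From state $i$ in way $s$, it moves to state $j$ with probability $P^{(s)}_{ij}$. It then draws its next way from a distribution that may depend on $s$, $i$ and $j$. The first state is $i$ with probability $|h_i|/\|h\|_1$, where $h\ne0$, and the first way is drawn independently from a fixed distribution.

The walk is \emph{round-robin} if it uses the ways in the order $1,\dots,m,1,\dots$ and if $P^{(s)}_{ij}>0$ whenever $H_{ij}\neq0$. These are the walks of~\cite{wu}.

A \emph{rule} assigns an $m$-way walk to each matrix in a given class. It has \emph{lookahead $R\ge1$} if the transitions out of $(i,s)$ depend only on $i$, $s$ and the \emph{view} from $i$. The view consists of the rows of $H$, with their indices, that belong to states within $R-1$ steps of $i$. Thus the standard method has one way and lookahead $1$, while~\eqref{eq:wg} has $m$ ways and lookahead $m$.

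\subsection{The Estimator}

Let $\Pr(\gamma)$ be the probability that the walk begins with the states of $\gamma$, with the ways summed out. It can be computed from the views along $\gamma$. With $\gamma_\ell=(k_0,\dots,k_\ell)$, define
\begin{equation}\label{eq:Z}
W_\ell=\frac{h_{k_0}H(\gamma_\ell)}{\Pr(\gamma_\ell)},\qquad Z=\sum_{\ell\ge0}W_\ell\, b_{k_\ell}.
\end{equation}
For round-robin walks this is the estimator of~\cite{wu}. By Jensen's inequality, no weight with the same conditional mean given $\gamma_\ell$ has a smaller second moment than $W_\ell$.

We say that the walk \emph{converges on $H$} if, for all $h$ and $b$, every path with $h_{k_0}H(\gamma)\ne0$ has positive probability and $\Var[Z]<\infty$. The first condition gives $\E[W_\ell b_{k_\ell}]=\langle h,H^\ell b\rangle$. Since $\rho(A)<1$, the series for $Z$ converges absolutely in mean, and $\E[Z]=\langle h,x\rangle$.

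Finally, $M(n,R)$ is the least $m$ such that some $m$-way rule with lookahead $R$ converges on every $H\in\cH_n$. It is nonincreasing in $R$.

\subsection{Convergence Analysis}

Minkowski's inequality shows that $\Var[Z]$ is finite whenever $\E[W_\ell^2]$ decays geometrically. For example, the standard walk has $H_{ij}^2/P_{ij}\le KA_{ij}$, which is why it converges when $Kr<1$. All of our divergence results rest on the following lemma.

\begin{lemma}\label{lem:lap}
Let $H\ge0$, and let $\gamma$ be a closed path from $u$ to $u$ with positive length and positive weight. Suppose that, for every way $s$, the walk started at $(u,s)$ follows $\gamma$ with probability at most $H(\gamma)^2$. Then the walk does not converge on $H$.
\end{lemma}

\begin{proof}
Take $h=b=\one$, and let $\gamma^q$ be $q$ consecutive laps of $\gamma$. The Markov property gives $\Pr(\gamma^q)\le H(\gamma)^{2q}$. If $\Pr(\gamma^q)=0$ for some $q$, we are done. Otherwise, for $\ell$ equal to the length of $\gamma^q$, we have $\E[W_\ell^2]\ge H(\gamma)^{2q}/\Pr(\gamma^q)\ge1$. All weights are nonnegative, so $\E[Z^2]\ge\sum_\ell\E[W_\ell^2]=\infty$.
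\end{proof}

Next we show that a round-robin walk owes its convergence to its lookahead alone.

\begin{theorem}\label{thm:rr}
If a round-robin walk converges on $H\ge0$, then so does the one-way walk with
\[
P_{ij}\ \propto\ \bigl(P^{(1)}_{ij}\cdots P^{(m)}_{ij}\bigr)^{1/m}.
\]
Applied to a rule, this replacement preserves the lookahead.
\end{theorem}

\begin{proof}
Put $\hat H^{(s)}_{ij}=H_{ij}^2/P^{(s)}_{ij}$ and $G_{ij}=H_{ij}^2/P_{ij}$, both read as zero where $H_{ij}=0$. Let $\tilde H=\hat H^{(1)}\cdots\hat H^{(m)}$. For $h=b=\one$, the round-robin walk has $\E[W_{qm}^2]=n\,\one^T\tilde H^q\one$. These terms have a finite sum, so $\rho(\tilde H)<1$.

By the arithmetic--geometric mean inequality, the normalizing sum in each row of $P$ is at most $1$. Hence $G_{ij}\le\prod_s(\hat H^{(s)}_{ij})^{1/m}$. Let $\tilde H_1,\dots,\tilde H_m$ be the cyclic shifts of the product $\tilde H$; they all have the same spectral radius. H\"older's inequality, applied to the sum over paths of length $qm$, gives
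\[
\one^TG^{qm}\one\le\prod_{s=1}^m\bigl(\one^T\tilde H_s^{\,q}\one\bigr)^{1/m}.
\]
Letting $q\to\infty$ yields $\rho(G)^m\le\rho(\tilde H)<1$. The one-way walk has $\E[W_\ell^2]=\|h\|_1\langle|h|,G^\ell\one\rangle$, so it converges. Row $i$ of $P$ depends only on row $i$ of each $P^{(s)}$, which proves the last claim.
\end{proof}

A single transition matrix has to choose its direction around a ring separately at every state. The information that determines the correct direction can be far away.

\begin{theorem}\label{thm:ring}
For each $r\in(1/\sqrt2,1)$ there are constants $c_r>0$ and $K_r$ with the following property. No round-robin rule with lookahead $R\le c_rn$, whatever its number of ways, converges on all periodic tridiagonal matrices with $\rho(A)\le r$ and $\|H\|\le K_r$. One can take $K_r\to1$ as $r\to1$.
\end{theorem}

\begin{proof}
Choose $\alpha\in(1/\sqrt2,r)$ and set
\[
\beta=r-\alpha,\qquad\delta=\sqrt{\alpha\beta},\qquad\lambda=\sqrt{2\log_2(1/\alpha)}<1,\qquad c_r=(\lambda-\lambda^2)/2.
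\]
Let $L=\lfloor\lambda n\rfloor$, and define $\kappa$ by $\delta^L\kappa^{n-L}=\alpha^n$. Index the states modulo $n$. The nonzero entries of $H$ are
\[
H_{i,i+1}=H_{i+1,i}=\delta\quad(0\le i<L),\qquad H_{i,i+1}=\kappa\quad(L\le i<n).
\]
The forward entries have product $\alpha^n$, so a positive diagonal similarity makes each of them $\alpha$. It makes each nonzero backward entry $\delta^2/\alpha=\beta$. Thus $\rho(H)\le\alpha+\beta=r$. Since $\delta<\alpha\le\kappa$, both $H$ and $H^T$ have norm at most
\[
\delta+\kappa\le K_r:=\delta+(\alpha/\beta)^{\lambda/(2-2\lambda)}.
\]
For $r$ near $1$, take $\alpha=2r-1$. Then $\beta=1-r$ and $\lambda=O(\sqrt\beta)$, so $K_r\to1$.

By Theorem~\ref{thm:rr}, it suffices to show that no one-way rule converges on both $H$ and $H^T$. These matrices agree in rows $1,\dots,L-1$. Each state $i$ with $R\le i\le L-R$ therefore has the same view, and the same transition probabilities, in both. At each such state, $P_{i,i+1}P_{i,i-1}\le1/4$. So either the forward lap in $H$ or the backward lap in $H^T$ has probability at most
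\[
2^{-(L-2R+1)}\le2^{-(\lambda n-2R)}\le2^{-\lambda^2n}=\alpha^{2n}.
\]
Both laps have weight $\alpha^n$, and Lemma~\ref{lem:lap} applies.
\end{proof}

The relabeling $i\mapsto L-i$ carries $H$ to $H^T$, and~\eqref{eq:wg} does not depend on labels. Hence~\eqref{eq:wg} diverges on this one matrix $H$ for every $m\le c_rn$.

\section{Local Multi-way Monte Carlo Methods}

We give two constructions. The first remembers one state and works above the threshold. The second remembers a table of importance values and works below it.

\subsection{The Target Walk}

The walk proceeds in blocks of $R$ steps. In each block it commits to an endpoint without regard to the sizes of the entries, and it uses those sizes only to decide how to get there.

\medskip
\noindent\fbox{\parbox{0.96\linewidth}{
\textbf{Algorithm 1: one block of the target walk, starting at state $i$.}
\begin{enumerate}
\item Draw the target $j$ uniformly from the $N_i$ states with $(A^R)_{ij}>0$.
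\item For $t=R,R-1,\dots,1$, move from the current state $k$ to state $k'$ with probability
$A_{kk'}(A^{t-1})_{k'j}/(A^t)_{kj}$.
\end{enumerate}}}
\medskip

\begin{theorem}\label{thm:target}
Consider matrices in which at most $N$ states lie within $R$ steps of any state. On this class, Algorithm~1 is a rule with lookahead $R$ and at most $NR$ ways. It converges whenever
\begin{equation}\label{eq:cond}
N\rho(A)^{2R}<1.
\end{equation}
\end{theorem}

\begin{proof}
One way signals the start of a block. In that way, the walk draws the target and takes its first step. Every other way records the number $t<R$ of remaining steps and the rank of the target among the states within $t$ steps of the current state. This makes at most $1+N(R-1)$ ways. The move and the updated rank depend only on the view from the current state. Transitions from pairs $(i,s)$ that cannot occur are chosen arbitrarily.

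The probabilities in step~2 telescope. A path $\pi$ of length $R$ and nonzero weight from $i$ to $j$ is followed with probability $A(\pi)/(N_i(A^R)_{ij})$. Since there are no zero rows, every path of nonzero weight extends to a whole number of blocks, and so has positive probability.

A block from $i$ to $j$ multiplies the weight by $\pm N_i(A^R)_{ij}$, and its target is $j$ with probability $1/N_i$. For any vector $f$, it follows that
\begin{align}
\E\bigl[W_{qR}^2f_{k_{qR}}^2\bigr]
&\le\|h\|_1N^q\sum_{j_0,\dots,j_q}|h_{j_0}|\,\bigl((A^R)_{j_0j_1}\cdots(A^R)_{j_{q-1}j_q}f_{j_q}\bigr)^2\notag\\
&\le\|h\|_1N^q\sum_i|h_i|\,\bigl(A^{qR}|f|\bigr)_i^2.\label{eq:block}
\end{align}
The second line bounds a sum of squares of nonnegative numbers by the square of their sum. Under~\eqref{eq:cond}, the right side decays geometrically in $q$. There are finitely many partial blocks, so $|W_{qR+t}|\le C|W_{qR}|$ for $0\le t<R$, with $C$ independent of $q$. Hence $\E[W_\ell^2]$ decays geometrically.
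\end{proof}

Taking $N=n$ shows that lookahead $R>R_*$ is enough for every matrix with $\rho(A)\le r$, regardless of its norm. For a fixed stencil on a grid, $N$ grows polynomially in $R$. Then~\eqref{eq:cond} holds for some $R$ that depends only on the stencil and on $r$.

The variance can also be bounded explicitly. Let $h$ be the $i$th coordinate vector. The entry $f_k$ of $f=\sum_{t<R}H^tb$ can be computed from $b$ and the view from $k$. The variable $Z'=\sum_qW_{qR}f_{k_{qR}}$ is unbiased for $x_i$. Under~\eqref{eq:cond}, Minkowski's inequality and~\eqref{eq:block} give
\[
\sqrt{\Var[Z']}\ \le\ \sum_{q\ge0}N^{q/2}\bigl(A^{qR}|f|\bigr)_i\ \le\ \Bigl(\bigl(I-N^{1/(2R)}A\bigr)^{-1}|b|\Bigr)_i .
\]

\subsection{The Table Walk}

With less lookahead, the walk can guess a table of importance values before it starts. A correct guess has positive probability, and the cost of guessing is paid only once. This construction serves to match the lower bound in Section~\ref{sec:lower} and is not meant for computation.

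\begin{theorem}\label{thm:table}
We have $M(n,1)\le e^{O(n\log n)}$. For each fixed $\epsilon>0$, we have $M(n,R)\le e^{O(n)}$ when $R\ge\epsilon\log n$.
\end{theorem}

\begin{proof}
Fix $\mu\in(r,1)$ and $\xi\in(1,1/\mu)$. Let $v=\mu(\mu I-A)^{-1}\one=\sum_\ell\mu^{-\ell}A^\ell\one$, so that $v\ge\one$ and $Av\le\mu v$. The determinant of $\mu I-A$ is at least $(\mu-r)^n$ in absolute value, and its cofactors are at most $(\mu+K)^{n-1}$. Cramer's rule then gives $v_i\le2^{n^3}$ for large $n$.

For a path $\pi$ of length $t$ from $i$ to $j$, put
\[
Q(\pi)=\frac{A(\pi)v_j}{\mu^tv_i}.
\]
This quantity is multiplicative under concatenation. It is enough to find a rule and a number $a>0$ such that every path $\gamma$, of any length $\ell$, satisfies
\begin{equation}\label{eq:dom}
\Pr(\gamma\mid k_0)\ge a\,\xi^{-\ell}Q(\gamma).
\end{equation}
Indeed, then $|W_\ell|\le\|h\|_1a^{-1}2^{n^3}(\xi\mu)^\ell$, and $Z$ is bounded.

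\emph{Lookahead one.} The ways are the $e^{O(n\log n)}$ vectors $\omega$ whose entries are powers of $\xi$ in $[1,2^{n^3}]$. The walk draws $\omega$ uniformly, keeps it forever, and uses $P_{ij}=A_{ij}\omega_j/(A\omega)_i$. One of these vectors satisfies $v/\xi\le\omega\le v$. For it, $P_{ij}\ge A_{ij}v_j/(\xi\mu v_i)$, which gives~\eqref{eq:dom}.

\emph{Logarithmic lookahead.} We may take $R=\lceil\epsilon\log n\rceil$. Let $d=\lfloor R/2\rfloor$, which exceeds $(\epsilon/3)\log n$ for large $n$. Choose an integer $C$ with $e^{6/(C\epsilon)}<\xi$, and put $D=Cd$ and $z=\lceil Cn/d\rceil$.

A \emph{table} is a vector with entries in $\{0,1,2,4,\dots,2^{n^3}\}$, at most $z$ of them nonzero. The number $J$ of tables is at most $(n(n^3+2))^z=e^{O(n)}$. A \emph{plan} is a path of nonzero weight and length between $1$ and $2D$ that visits at most $R$ distinct states. A plan lies in the view from its first state. A way consists of a table and the unused part of a plan, so there are at most $J(n+1)^{2D}=e^{O(n)}$ ways.

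The walk draws a table $\omega$ uniformly and keeps it. It follows its current plan to the end, and whenever it has no plan it draws one as follows. Pick $t$ uniformly from $\{1,\dots,2D\}$. Let $f$ be a uniformly random coordinate vector with probability $1/2$, and let $f=\omega$ otherwise. Among the plans $\pi$ of length $t$ from the current state, choose one with probability proportional to $A(\pi)f_j$, where $j$ is the endpoint of $\pi$. If all these numbers vanish, take an arbitrary single step.

For a set $S$ of at most $z$ states, let $\omega^S$ be the table that equals $2^{\lfloor\log_2v_j\rfloor}$ at each $j\in S$ and is zero elsewhere. We have $(A^t)_{ij}v_j\le\mu^tv_i$ and $(A^t\omega^S)_i\le\mu^tv_i$. So with the table $\omega^S$, a plan $\pi$ is drawn with probability at least
\begin{equation}\label{eq:plan}
\frac{Q(\pi)}{8Dn}\quad\text{always},\qquad\text{and}\qquad\frac{Q(\pi)}{8D}\quad\text{if $\pi$ ends in $S$}.
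\end{equation}

Now fix $\gamma=(k_0,\dots,k_\ell)$ of nonzero weight. Cut $k_1,\dots,k_\ell$ into consecutive segments, closing a segment as soon as it has $d$ distinct states or $D$ terms. One unclosed segment may remain at the end. There are at most $\ell/d$ closed segments, and at most $\ell/D$ of them have fewer than $d$ distinct states. A sample of $z$ independent uniform states misses a segment with $d$ distinct states with probability $(1-d/n)^z\le e^{-C}\le1/C$. Hence some set $S$ of at most $z$ states misses at most $2\ell/D$ closed segments.

Mark one term in each closed segment, choosing a term in $S$ when possible. Also mark $k_0$ and $k_\ell$. The marks cut $\gamma$ into at most $\ell/d+1$ pieces, and all but at most $2\ell/D+1$ of them end in $S$. Counting $k_0$ as a segment of its own, each piece lies in two consecutive segments and is therefore a plan. The walk may draw $\omega^S$ and then exactly these plans. By~\eqref{eq:plan},
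\[
\Pr(\gamma\mid k_0)\ge J^{-1}(8D)^{-\ell/d-1}\,n^{-2\ell/D-1}\,Q(\gamma).
\]
For large $n$ we have $(8D)^{1/d}n^{2/D}\le(1+o(1))e^{6/(C\epsilon)}\le\xi$, which gives~\eqref{eq:dom}.
\end{proof}

\section{Lower Bounds on the Number of Ways}\label{sec:lower}

The matrices in this section are nonnegative. Each construction uses at most $n$ states, and every unused state receives a loop of weight $r$.

\subsection{Short Lookahead}

We hide a permutation just beyond the view. To complete a lap, the walk must either guess the permutation or have it stored in its way.

\begin{theorem}\label{thm:exp}
Let $L=\lfloor(n-1)/(R+1)\rfloor$. If $1\le L\le(K/r)^{R+1}$, then
\[
M(n,R)\ \ge\ r^2\left(\frac{L\,r^{2R+2}}{4e}\right)^{L}.
\]
\end{theorem}

\begin{proof}
The states are \emph{hubs} $u_1,\dots,u_{L+1}$ and $L$ \emph{corridors}. Corridor $a$ consists of the states $(a,1),\dots,(a,R)$. For a permutation $\sigma$ of $\{1,\dots,L\}$, the matrix $H_\sigma$ has the following edges, where $1\le t\le L$:
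\[
\begin{array}{lll}
u_t\to(a,1)&\text{of weight }r^{R+1}K^{-R},&\text{for }a\notin\{\sigma_1,\dots,\sigma_{t-1}\},\\[2pt]
(a,q)\to(a,q+1)&\text{of weight }K,&\text{for all }a\text{ and }q<R,\\[2pt]
(\sigma_t,R)\to u_{t+1}&\text{of weight }K,&\\[2pt]
u_{L+1}\to u_1&\text{of weight }r2^{-L}.&
\end{array}
\]
The bound on $L$ gives $\|H_\sigma\|\le K$. Define a positive vector by $v(u_t)=2^{-t}$ for $t\le L+1$ and $v(\sigma_t,q)=(K/r)^{R+1-q}2^{-t-1}$, with $v=1$ on unused states. For $t\le L$,
\[
(H_\sigma v)(u_t)=r\sum_{t'=t}^{L}2^{-t'-1}\le r\,v(u_t).
\]
In every other row, $H_\sigma v$ equals $rv$. Thus $\rho(H_\sigma)\le r$ and $H_\sigma\in\cH_n$.

Let $\gamma_\sigma$ be the lap from $u_1$ that takes the corridors in the order $\sigma_1,\dots,\sigma_L$. Its weight is $r^{(R+1)L+1}2^{-L}$.

Fix an $m$-way rule with lookahead $R$. The last state of a corridor is $R$ steps from a hub, so its row is not in the view from that hub. For $t\le L$, the view from $u_t$ is therefore determined by $\sigma_1,\dots,\sigma_{t-1}$. The view from a state in corridor $\sigma_t$ consists of rows of that corridor and part of the view from $u_{t+1}$. It is determined by $\sigma_1,\dots,\sigma_t$.

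Start the walk for $H_\sigma$ at $(u_1,s)$. The probability that it follows $\gamma_\sigma$ as far as $u_{t+1}$ depends only on $s$ and $\sigma_1,\dots,\sigma_t$; call it $F_s(\sigma_1,\dots,\sigma_t)$. The distribution of its way on arrival, and its transitions out of $u_{t+1}$, also depend only on these data. It can enter just one corridor from $u_{t+1}$, so
\[
\sum_{a\notin\{\sigma_1,\dots,\sigma_t\}}F_s(\sigma_1,\dots,\sigma_t,a)\le F_s(\sigma_1,\dots,\sigma_t)\qquad(0\le t<L).
\]
Hence $\sum_\sigma F_s(\sigma)\le1$ for every $s$. Summing over $s$, we find a permutation with $\sum_sF_s(\sigma)\le m/L!$. For this $\sigma$, the lap has probability at most $m/L!$ from every way. By Lemma~\ref{lem:lap}, convergence requires
\[
m/L!>r^{2(R+1)L+2}\,4^{-L}.
\]
The claim follows from $L!\ge(L/e)^L$.
\end{proof}

\subsection{Long Lookahead}

Above the threshold the walk can afford to guess a target, but it must still remember its guess. To prove this, we build a graph in which many straight lines pass through every state and only one line closes up.

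\begin{theorem}\label{thm:poly}
If $R=n^{o(1)}$, then $M(n,R)\ge n^{\theta-o(1)}$.
\end{theorem}

\begin{proof}
Fix an integer $d\ge3$ and put
\[
B=\lfloor n^{1/(d+1)}\rfloor,\qquad T=dR,\qquad g=\left\lceil\frac{\log n}{\log(K/r)}\right\rceil,\qquad\Gamma=(\mathbb{Z}/TB\mathbb{Z})^d.
\]
The points of $\{0,\dots,B-1\}^d$ have at most $dB^2$ different Euclidean lengths. So a set $\Theta$ of at least $B^{d-2}/d$ of them lies on one sphere about the origin.

The states are pairs $(q,y)$ with $0\le q\le Tg$ and $y\in\Gamma$. There are at most $n^{d/(d+1)+o(1)}<n$ of them. For $q<Tg$, the edges are
\[
\begin{array}{lll}
(q,y)\to(q+1,y+z)&\text{of weight }K(r/K)^g,&\text{for }z\in\Theta,\text{ if }g\text{ divides }q,\\[2pt]
(q,y)\to(q+1,y)&\text{of weight }K,&\text{otherwise.}
\end{array}
\]
The last layer depends on a hidden pair $(y_0,z_0)\in\Gamma\times\Theta$. Its state $(Tg,y_0+Tz_0)$ has an edge of weight $r$ to $(0,y_0)$, and each of its other states has a loop of weight $r$. Since $(K/r)^g\ge n\ge|\Theta|$, all row sums are at most $K$.

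A cycle other than a loop uses increments $z_1,\dots,z_T\in\Theta$ with $\sum_tz_t=Tz_0$ in $\Gamma$. Both sides have coordinates in $[0,TB)$, so the equality holds in $\mathbb{Z}^d$. Then
\[
\sum_t\|z_t-z_0\|_2^2=2T\|z_0\|_2^2-2\Bigl\langle\sum_tz_t,z_0\Bigr\rangle=0.
\]
Thus the only such cycle is the straight line with all increments equal to $z_0$. It has length $Tg+1$ and weight $r^{Tg+1}$. The spectral radius is therefore $r$, and the matrix lies in $\cH_n$.

Fix an $m$-way rule with lookahead $R$. For $0\le t<T-R$, the view from $(tg,y)$ contains no row of the last layer. So the numbers
\[
\phi_t(y,z)=\sum_{s=1}^mP^{(s)}_{(tg,\,y),\,(tg+1,\,y+z)}
\]
do not depend on the hidden pair, and $\sum_{z\in\Theta}\phi_t(y,z)\le m$. If $(y_0,z_0)$ is uniform on $\Gamma\times\Theta$, then so is $(y_0+tz_0,z_0)$. Hence the mean of $\phi_t(y_0+tz_0,z_0)$ is at most $m/|\Theta|$. Averaging over $t$ and using the arithmetic--geometric mean inequality, we find a hidden pair with
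\[
\prod_{t=0}^{T-R-1}\phi_t(y_0+tz_0,z_0)\le(m/|\Theta|)^{T-R}.
\]
This product bounds the probability of following the line from any initial way. By Lemma~\ref{lem:lap}, convergence requires
\[
m>|\Theta|\,r^{2(Tg+1)/(T-R)}\ge|\Theta|\,r^{2(g+1)d/(d-1)}.
\]
Since $1-\theta=2\log(1/r)/\log(K/r)$, we have $r^{2(g+1)}\ge r^4n^{-(1-\theta)}$. Consequently
\[
\frac{\log m}{\log n}\ge\frac{d-2}{d+1}-(1-\theta)\frac{d}{d-1}-o(1)\ge\theta-\frac4{d-1}-o(1).
\]
The integer $d$ was arbitrary, which completes the proof.
\end{proof}

This proof uses only nonnegative matrices, and $\theta$ is bounded away from zero. Together with Theorem~\ref{thm:rr}, it shows that for every $r\in(0,1)$ and large $n$, no round-robin rule with lookahead $n^{o(1)}$ converges on all of $\cH_n$.

\subsection{The Threshold}

\begin{theorem}\label{thm:main}
Fix $0<r<1$ and $K_0>1/r$, and let $K_0\le K\le2^n$. The following hold as $n\to\infty$.
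\begin{enumerate}
\item For fixed $0<c<1$, we have $M(n,\lfloor cR_*\rfloor)=e^{\Theta(n)}$.
\item If $R\le R_*-\log\log n/\log(1/r)$, then $M(n,R)\ge e^{n/\log n}$.
\item If $R_*<R\le n^{o(1)}$, then $n^{\theta-o(1)}\le M(n,R)\le n(R_*+1)$. In particular, $M(n,R)=n^{1+o(1)}$ when $K\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $r^{2R_*}=1/n$, and $(K_0/r)^{R_*}=n^{1+\eta}$ for a constant $\eta>0$. So the hypothesis of Theorem~\ref{thm:exp} holds when $R_*/(1+\eta)\le R+1\le R_*+1$. In this range $L=\Theta(n/\log n)$.

For the lower bound in part~1, monotonicity lets us assume $c>1/(1+\eta)$. Then $Lr^{2R+2}=n^{1-c-o(1)}$, and Theorem~\ref{thm:exp} gives $\log M=\Omega(L\log n)=\Omega(n)$. The upper bound is Theorem~\ref{thm:table}.

For part~2, take the largest admissible $R$. Then $r^{2R}\ge(\log n)^2/n$, so $Lr^{2R+2}\to\infty$. Theorem~\ref{thm:exp} gives $(\log M)/L\to\infty$, which implies the claim.

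For part~3, the lower bound is Theorem~\ref{thm:poly}. The upper bound is Theorem~\ref{thm:target} with $N=n$ and lookahead $\lfloor R_*\rfloor+1$. Finally, $\theta\to1$ as $K\to\infty$.
\end{proof}

\section{Numerical Examples}

Table~\ref{tab} lists the least $R$ with $Nr^{2R}<1$ for three classes of matrices. The entries are evaluations of~\eqref{eq:cond}; no simulation is involved. The first two rows hold for every dimension and every norm.

\begin{table}[ht]
\centering
\begin{tabular}{llrrrr}
\toprule
Class & $N$ & $r=0.8$ & $r=0.9$ & $r=0.95$ & $r=0.99$\\
\midrule
Periodic tridiagonal & $2R+1$ & 6 & 17 & 44 & 322\\
Five-point stencil & $2R^2+2R+1$ & 14 & 38 & 96 & 685\\
Any matrix with $n=10^6$ & $10^6$ & 31 & 66 & 135 & 688\\
\bottomrule
\end{tabular}
\caption{Lookahead that guarantees convergence of the target walk when $\rho(A)\le r$.}\label{tab}
\end{table}

For comparison, take $r=0.99$ and $\alpha=0.98$ in Theorem~\ref{thm:ring}. Then $K_r<2.2$ and $c_r>0.09$. On this ring with $n=10^6$, the walk~\eqref{eq:wg} has infinite variance for every $m\le 90{,}000$, while the target walk converges with lookahead $322$.

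\section{Conclusion}

We separated the memory of a multi-way walk from its lookahead and found a sharp threshold between them. Below $\log n/(2\log(1/r))$ steps, the walk needs a memory of nearly one bit per unknown. Above it, the name of one state and a step counter are enough. The round-robin order reaches neither regime, since it gains nothing over a single transition matrix.

Lookahead measures the information available to the walk and not the arithmetic it performs. On a rapidly expanding graph, a view of logarithmic radius can contain the whole matrix. Two quantitative questions also remain. For bounded $K$, we have only placed the exponent of $M(n,R)$ above the threshold between $\theta$ and $1$. We also do not know whether the window of width $O(\log\log n)$ can be narrowed to a constant.

\end{document}
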